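# How Long It Takes to Beat Quantization: Settling Time Limits of Positive Real Tracking Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive real loop with an internal model of $m$ harmonics and an artificially quantized reference is known to track exactly if the reference crosses a sensor threshold $2m+1$ times per period. This paper determines how fast such a loop can be, in the worst case over initial errors of at most one quantization interval. For transversal crossings and sufficiently fine accuracy, the best settling time equals the condition number of the crossing instants, up to polynomial and logarithmic factors. The lower bound holds for all orders and gains. For a sinusoid spanning $L>m$ intervals, with extremes midway between thresholds, halving the quantization error bound takes $\exp\Theta(m^2/L)$ periods, up to factors polynomial in $L$. For the worst reference meeting $L$ thresholds it takes $((4+o(1))m/\ln L)^{2m}$ periods, when $L$ is superpolynomial and subexponential in $m$.

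## I. Introduction

A uniform quantizer with interval $\Delta$ leaves an uncertainty of $\Delta/2$ in each reading. Lohse, Castro, Salton and Fu [1], building on the macro-micro and discrete time studies reviewed there, showed that periodic motion escapes this bound. They quantize the reference as well as the output, and they require a positive real loop containing an internal model. The error then tends to zero under a rank condition on the instants at which the reference crosses a threshold. Castro, Salton, Fu and Isidori [2] extended the method to nonlinear plants. Related work treats forced Lur'e systems by passivity [3] and by multipliers [4], and threshold crossings as nonuniform samples [5]. To our knowledge, no limit is known on how quickly these tracking loops can converge.

The question matters for scanners, where harmonics are added to the internal model in order to shape the scan or remove periodic distortion. A sinusoid spanning $L$ intervals has $2L$ crossings per period, so the rank condition allows $L-1$ harmonics. We will see that only $O(\sqrt{L\ln L})$ harmonics can be handled in time polynomial in $L$, however the positive real loop is designed.

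The paper has two parts. Section II proves a lower bound for every loop allowed in [1], and constructs a loop that attains it up to polynomial and logarithmic factors. Section III evaluates these bounds for a Lissajous axis and for the worst scan of a given range.

Several ingredients come from elsewhere. The growth of polynomials between equally spaced nodes is the Runge phenomenon, quantified by Coppersmith and Rivlin [6] and Rakhmanov [7], and used in [8] to limit stable approximation. Projection methods for linear equations have running times quadratic in a condition number [9], whereas averaged and restarted primal-dual methods achieve a linear dependence [10]. That contrast suggested our design. The contributions here are the lower bound for arbitrary passive loops and a time-invariant positive real loop that matches it.

## II. Settling under Artificial Quantization

Normalize the period to $2\pi$ and set $\Delta=1$, so that the quantizer $q$ has thresholds $\Theta=\mathbb Z+\frac12$. Let $\mathcal T_m$ be the real trigonometric polynomials of degree at most $m$, where $m\ge1$, and let $\|\cdot\|$ be the maximum norm. We use Bernstein's inequality, $\|\dot v\|\le m\|v\|$ for $v\in\mathcal T_m$, throughout. The Chebyshev polynomials are denoted by $T_k$, and $C$ denotes absolute constants.

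Call a proper real rational $H(s)$ *admissible* if it is positive real, has simple poles at $0,\pm j,\dots,\pm jm$, and has all other poles in $\mathrm{Re}\,s<0$. These are the hypotheses of [1, Theorem 1] for consecutive harmonics. For a nonconstant reference $r\in\mathcal T_m$, the loop is

$$
\tilde e=q(r)-q(y),\qquad e=r-y=v-z,\qquad z=H\tilde e. \tag{1}
$$

Here $z$ is the response from rest at $t=0$, and $v\in\mathcal T_m$ is the initial error of the internal model. Equivalently, the loop tracks perfectly until a periodic distortion $-v$ appears at its output.

Solutions are understood in the Filippov sense: at a threshold, $q(y)$ may take any value between its one-sided limits. They exist for all $t\ge0$, and our bounds apply to each of them.

Let $S_\varepsilon(H,r)$ be the least integer $N\ge0$, or $\infty$, such that every solution with $\|v\|\le1$ satisfies $|e(t)|\le\varepsilon$ for almost all $t\ge2\pi N$. The best settling time, in periods, is

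$$
S_\varepsilon(r):=\min_{H\text{ admissible}}S_\varepsilon(H,r).
$$

The designer may therefore use full knowledge of $r$ and $\varepsilon$. We take $0<\varepsilon\le\frac14$ throughout. The value $\frac14$ corresponds to halving the quantization error bound.

### A. The Reference Signal

Let $L\ge1$ be the number of thresholds in the range of $r$, and put $d(t)=\mathrm{dist}(r(t),\Theta)$. For $0<\mu\le1$ define

$$
\mathcal Z_\mu=\{t:\ r(t)\in\Theta,\ |\dot r(t)|\ge\mu\},
$$

$$
\kappa_\mu=\sup\{\|v\|:\ v\in\mathcal T_m,\ |v|\le1\text{ on }\mathcal Z_\mu\}\ \ge 1.
$$

We call $r$ *transversal* if $\dot r\ne0$ whenever $r\in\Theta$. Then $\kappa_\mu$ is independent of $\mu$ for small $\mu$, and we denote this value by $\kappa(r)$. It is the condition number of recovering a signal from its values at the crossings. The Reference Lemma of [1] asks precisely that it be finite.

When $r(t)\notin\Theta$, write $r^-(t)<r(t)<r^+(t)$ for the two adjacent thresholds.

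**Lemma 1 (Quantizer).** We have $\|\dot r\|\le mL$ and $\|\ddot r\|\le m^2L$. Almost everywhere along (1),

$$
\tilde e>0\Rightarrow e\ge r-r^-,\qquad \tilde e<0\Rightarrow e\le r-r^+,\qquad \tilde e e\ge|\tilde e|\,d, \tag{2}
$$

$$
r-r^+-\tilde e e\ \le\ e\ \le\ r-r^-+\tilde e e. \tag{3}
$$

**Proof:** The range of $r$ has length less than $L+1$, so $r$ is within $L$ of a constant. This gives the derivative bounds. If $\tilde e>0$ then $y\le r^-$, and if $\tilde e<0$ then $y\ge r^+$, which proves (2). If $e>r-r^-$, then $y<r^-$, so $\tilde e\ge1$ and $e\le\tilde ee$. This gives the right side of (3), and the left side is symmetric. □

### B. A Lower Bound for Every Loop

An error that is small at the crossings and stays inside the quantization region elsewhere produces only weak feedback. One might hope to compensate with high gain or additional dynamics. The next theorem limits what they can achieve. Its proof uses the settled output of $H$ as a test signal, so no parameter of $H$ enters the estimate.

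**Theorem 1.** Suppose $v\in\mathcal T_m$ and $\sigma>0$ satisfy $\|v\|\ge\frac32\varepsilon$ and

$$
|v(t)|\le\max\{d(t),\sigma\}\quad\text{for all }t. \tag{4}
$$

Then every admissible $H$ obeys

$$
S_\varepsilon(H,r)\ \ge\ \frac{\|v\|}{340\,mL\,\sigma}-1 .
$$

**Proof:** Put $V=\|v\|$. We may assume that $V>340\sigma$, so that $V\le\frac12$ by (4), and that $N=S_\varepsilon(H,r)$ is finite. Consider a solution with initial error $v$.

*Step 1: a settled window.* Since $\|\ddot v\|\le m^2V$, we have $|v|\ge7V/8$ on an interval of length $1/m$ centered at a maximum of $|v|$. Let $I=[t_0,t_0+1/m]$ be its periodic copy with $2\pi N\le t_0<2\pi(N+1)$. On $I$ we have $|e|\le2V/3<|v|\le d$. By (2), almost everywhere on $I$,

$$
\tilde e=0,\qquad V/5\le|z|\le1,\qquad z\text{ has constant sign}. \tag{5}
$$

*Step 2: the energy form.* For compactly supported $f,g\in L^2(\mathbb R)$ put

$$
\langle f,g\rangle_H=\int(f\,Hg+g\,Hf)\,dt,\qquad |f|_H^2=\langle f,f\rangle_H .
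$$

This symmetric form is invariant under time shifts. It is positive semidefinite by passivity, so the Cauchy–Schwarz and triangle inequalities apply. Let $\tilde e_t$ equal $\tilde e$ on $[0,t]$ and zero elsewhere. Then

$$
|\tilde e_t|_H^2=2\int_0^t\tilde ez,\qquad\text{and we set}\quad W=\max_{0\le t\le t_0}|\tilde e_t|_H .
$$

If $f$ is supported in $I$, causality and (5) give $\langle f,\tilde e_{t_0}\rangle_H=\int_Ifz$. Hence

$$
\Big|\int_Ifz\Big|\le W\,|f|_H. \tag{6}
$$

Taking $f=1$ on $I$ shows that $W>0$.

*Step 3: energy supplied near a crossing.* The range of $r$ contains at most $3L+2$ points of $\Theta+\{0,\pm\sigma\}$. Each is attained at most $2m$ times per period. Cut $[0,2\pi]$ at these instants and at the multiples of $1/m$, and repeat the cuts periodically. This gives at most $17mL$ pieces per period, each of length at most $1/m$.

Inside a piece, either $d>\sigma$, or $0<d<\sigma$ and the nearest threshold lies on a fixed side of $r$. In the first case, (2) and (4) give $\tilde ez=\tilde ev-\tilde ee\le0$.

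In the second case $|v|\le\sigma$. Let $[t_1,t_2]\subset[0,t_0]$ lie in the piece, and put $g(t)=|z(t-t_1+t_0)|\in[V/5,1]$. If the nearest threshold is below $r$, we claim that

$$
\tilde ez\le\frac{5\sigma}{V}\,\tilde e\,g\quad\text{on }[t_1,t_2]. \tag{7}
$$

Where $\tilde e\ge0$, this follows from $\tilde ez\le\tilde ev\le\sigma\tilde e$. Where $\tilde e<0$, (2) gives $e\le-(1-\sigma)$, so $z\ge1-2\sigma\ge5\sigma g/V$ and (7) holds again. If the nearest threshold is above $r$, then (7) holds with $-g$ in place of $g$.

Apply (6) to the shift of $\tilde e_{t_2}-\tilde e_{t_1}$ into $I$, whose seminorm is at most $2W$. Together with (7), this gives

$$
\int_{t_1}^{t_2}\tilde ez\le\frac{10\,\sigma W^2}{V}.
$$

Now sum over the pieces up to the time at which $W$ is attained:

$$
W^2\le2\cdot17mL\,(N+1)\cdot\frac{10\,\sigma W^2}{V}.
$$

Dividing by $W^2$ finishes the proof. □

### C. Design of a Fast Loop

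We now place zeros of a lossless transfer function at the harmonics $m+1,\dots,M$, and then add slight damping. These zeros nearly remove those harmonics from the error averaged over many periods. The quantizer makes this average small at the crossings, and the condition number then makes it small everywhere.

For an integer $M\ge2m$, let $\theta=1/(10(1+\ln M))$. Put $\omega_i=i$ for $0\le i\le m$, $\omega_i=i+\theta$ for $m<i\le M$, and $\omega_{-i}=-\omega_i$. Define

$$
H_0(s)=\frac1s\prod_{i=1}^M\frac{s^2+(\omega_i-\theta)^2}{s^2+\omega_i^2}=\sum_{|i|\le M}\frac{\rho_i}{s-j\omega_i}.
$$

The poles and zeros interlace, so $\rho_i=\rho_{-i}>0$, as in Foster's reactance theorem [11]. Also $\sum\rho_i=1$, and $H_0(ji)=0$ for $m<|i|\le M$.

**Lemma 2 (Residues).** We have $\rho_i\ge\theta/(4m)$ for $|i|\le m$, and

$$
\sum_{m<|i|\le M}H_0'(ji)\le\theta^{-2}.
$$

**Proof:** For $0\le i\le M$ let

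$$
U_i=\prod_{1\le l\le M,\ l\ne i}\Big(1-\frac{\theta}{\omega_l-i}\Big)\Big(1-\frac{\theta}{\omega_l+i}\Big).
$$

Since $|\omega_l-i|\ge|l-i|/2$ and $\omega_l+i\ge l$, the moduli of the fractions sum to at most $5\theta(1+\ln M)=\frac12$. Hence $\frac12\le U_i\le2$. Direct evaluation gives $\rho_0=U_0$ and

$$
\rho_i=\frac{\theta(2i-\theta)}{2i^2}U_i\ge\frac{\theta}{4i}\quad(1\le i\le m),
$$

$$
H_0'(\pm ji)=\frac{2U_i}{\theta(2i+\theta)}\le\frac2{\theta i}\quad(m<i\le M).
$$

The sum in the statement is therefore at most $4(1+\ln M)/\theta\le\theta^{-2}$. □

The proposed loop splits each low frequency mode in two and leaves one half undamped:

$$
H(s)=M\Bigg[\sum_{|i|\le m}\frac{\rho_i}2\Big(\frac1{s-ji}+\frac1{s+\delta-ji}\Big)+\sum_{m<|i|\le M}\frac{\rho_i}{s+\delta-j\omega_i}\Bigg]. \tag{8}
$$

It is admissible for every $\delta>0$.

**Theorem 2.** Suppose $\kappa=\kappa_\mu$ is finite, and put $\Gamma=2mL\kappa/(\mu\varepsilon)$. For suitable $M$ and $\delta$, the loop (8) satisfies

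$$
S_\varepsilon(H,r)\le C\,m^{3/2}\,\kappa\,\ln^4\Gamma .
$$

**Proof:** Let $M$ be the least integer with $M/(1+\ln M)\ge10^6\Gamma^3$. Then $M\theta\ge10^5\Gamma^3$ and $1/\theta\le C\ln\Gamma$. Set

$$
\beta=\sqrt{\frac\theta{8m}},\qquad\eta=\frac\beta{16},\qquad\tau=2\pi\Big\lceil\frac{12\kappa}{\beta\theta}\Big\rceil,\qquad\delta=\frac1\tau .
$$

With one complex coordinate for each fraction in (8), the error obeys

$$
\dot x=(j\Omega-\delta\Pi)x-Mb\,\tilde e,\qquad e=b^{\mathsf T}x. \tag{9}
$$

Here $\Omega$ is the diagonal matrix of frequencies, and $\Pi$ projects onto the damped coordinates. The unit vector $b$ has entries $b_i=\sqrt{\rho_i/2}\ge\beta$, each twice, for $|i|\le m$, and entries $\sqrt{\rho_i}$ otherwise. Note that $b^{\mathsf T}(s-j\Omega)^{-1}b=H_0(s)$.

Initially $\Pi x=0$, and $|x|\le1/\beta$ by Parseval's identity. Moreover, $|e|\le|x|$ and

$$
\tfrac12\tfrac{d}{dt}|x|^2=-\delta|\Pi x|^2-M\tilde ee\le0. \tag{10}
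$$

We claim that, if $X=|x|$ lies in $[\varepsilon,1/\beta]$ at a multiple of $\tau$, then $|x|^2\le(1-2\eta^2)X^2$ a time $\tau$ later. Given the claim, $|x|\le\varepsilon$ after

$$
\frac\tau{2\pi}\Big\lceil\eta^{-2}\ln\frac1{\beta\varepsilon}\Big\rceil\le Cm^{3/2}\kappa\ln^4\Gamma
$$

periods, as required.

Suppose the claim fails on a window, which by periodicity we take to be $[0,\tau]$. Write $\mathrm{av}$ for the average over this window. By (10),

$$
\mathrm{av}\,|\Pi x|^2\le\eta^2X^2,\qquad\mathrm{av}(\tilde ee)\le\frac{\eta^2X^2}{M\tau}. \tag{11}
$$

Let $c_i=\mathrm{av}\big(e(t)\exp(-jit)\big)$ and $\gamma=\beta X/(25\kappa)$.

*Step 1: the low harmonics are large.* For $|i|\le m$, multiply the undamped and damped coordinates of frequency $i$ by $\exp(-jit)$. Call the results $a_i$ and $a_i'$. They have the same input, so $\frac d{dt}(a-a')=\delta a'$. With $\alpha=a(0)-a'(0)$, (11) gives

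$$
|a-\alpha|\le\eta X+|\Pi x|.
$$

Consequently,

$$
|x|\le|\alpha|+\eta X+2|\Pi x|,\qquad
\Big|e-\sum_{|i|\le m}b_i\alpha_i\exp(jit)\Big|\le\eta X+2|\Pi x|.
$$

Averaging the first inequality gives $|\alpha|\ge(\sqrt{1-2\eta^2}-3\eta)X\ge3X/4$. The second, with Bessel's inequality, then gives

$$
\Big(\sum_{|i|\le m}|c_i|^2\Big)^{1/2}\ge\beta|\alpha|-3\eta X\ge\frac{\beta X}2. \tag{12}
$$

*Step 2: the high harmonics are small.* For $m<|i|\le M$, let $\zeta_i=(i-\Omega)^{-1}b$. These real vectors satisfy

$$
b^{\mathsf T}\zeta_i=jH_0(ji)=0,\qquad|\zeta_i|^2=H_0'(ji).
$$

They are pairwise orthogonal, because $(l-i)\zeta_i^{\mathsf T}\zeta_l=b^{\mathsf T}\zeta_i-b^{\mathsf T}\zeta_l=0$.

Put $\hat x_i=\mathrm{av}(x\exp(-jit))$. Multiply the differential equation (9) by $\zeta_i^{\mathsf T}\exp(-jit)$ and average. The input drops out, leaving

$$
jc_i=-\delta\,\zeta_i^{\mathsf T}\big(x(\tau)-x(0)+\Pi\hat x_i\big).
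$$

Lemma 2 gives $\sum|\zeta_i|^2\le\theta^{-2}$. By orthogonality, $\sum|\zeta_i^{\mathsf T}(x(\tau)-x(0))|\le2X/\theta$. By Bessel's inequality and (11), $\sum|\zeta_i||\Pi\hat x_i|\le\eta X/\theta$. Therefore

$$
\sum_{m<|i|\le M}|c_i|\le\frac{3X}{\theta\tau}\le\gamma. \tag{13}
$$

*Step 3: the crossings give a contradiction.* Let $F$ be the Fejér kernel of degree $M$, normalized to have mean one. It satisfies $0\le F\le M+1$, and $F(t)\le\pi^2/(Mt^2)$ for $|t|\le\pi$. Define

$$
\varphi(t)=\mathrm{av}\big(F(t-\cdot)\,e\big)=\sum_{|i|\le M}\Big(1-\frac{|i|}{M+1}\Big)c_i\exp(jit).
$$

Let $\varphi_0\in\mathcal T_m$ be the part with $|i|\le m$. From (12), (13) and $\|\varphi\|\le X$,

$$
\|\varphi-\varphi_0\|\le\gamma,\qquad\beta X/4\le\|\varphi_0\|\le2X. \tag{14}
$$

Put $\ell=\mu\varepsilon\beta/(50m^2L\kappa)$ and take $t_c\in\mathcal Z_\mu$. Assume $\dot r(t_c)>0$; otherwise exchange left and right below. By Lemma 1, on $[t_c-2\ell,t_c+2\ell]$ the reference increases and stays within $2\ell mL\le\gamma<1$ of $r(t_c)$.

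Thus (3) gives $e\le\gamma+\tilde ee$ on all periodic copies of $(t_c,t_c+2\ell)$. Using $|e|\le X$ elsewhere,

$$
\varphi(t_c+\ell)\le\gamma+(M+1)\,\mathrm{av}(\tilde ee)+\frac{\pi X}{M\ell}\le3\gamma .
$$

The second term is at most $\gamma$ by (11), since $\beta X\le1$ and $\tau\ge\kappa$. The third is at most $\gamma$ because $M\theta\ge10^4\pi m^3L\kappa^2/(\mu\varepsilon)$. In the same way, $\varphi(t_c-\ell)\ge-3\gamma$.

Since $\ell\|\dot\varphi_0\|\le2mX\ell\le\gamma$, we obtain $|\varphi_0(t_c)|\le5\gamma$ for every $t_c\in\mathcal Z_\mu$. Hence $\|\varphi_0\|\le5\gamma\kappa=\beta X/5$, contradicting (14). □

The two theorems together give a quantitative form of the rank condition.

**Corollary 1.** Let $r$ be transversal with $\kappa(r)<\infty$, and let $\mu\in(0,1]$ bound $|\dot r|$ from below at the crossings. There is $\varepsilon_0(r)>0$ such that, for $\varepsilon\le\varepsilon_0(r)$,

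$$
\frac{\kappa(r)}{680\,mL}-1\ \le\ S_\varepsilon(r)\ \le\ Cm^{3/2}\kappa(r)\ln^4\frac{2mL\kappa(r)}{\mu\varepsilon}.
$$

**Proof:** The upper bound is Theorem 2. For the lower bound, let $v_0$ attain the supremum defining $\kappa(r)$. We have $|v_0|\le2$ on an open periodic neighborhood of the crossings, and $d\ge d_0>0$ outside it. Apply Theorem 1 with $v=d_0v_0/\kappa(r)$, $\sigma=2d_0/\kappa(r)$ and $\varepsilon\le2d_0/3$. □

## III. Application to Lissajous Tracking

### A. A Sinusoidal Axis

Consider one axis of a Lissajous scan,

$$
r(t)=\tfrac L2(1-\cos t), \tag{15}
$$

with an internal model of $m<L$ harmonics. It has $2L\ge2m+1$ transversal crossings per period, so the rank condition holds. Define $R_0=1$ and

$$
R_k=\Big(\prod_{i=1}^k\frac{L+i-1}{L-i}\Big)^{1/2},\qquad1\le k<L.
$$

**Theorem 3.** For the reference (15), with $1\le m<L$ and $0<\varepsilon\le\frac14$,

$$
\frac{R_m}{4080\,mL^{3/2}}-1\ \le\ S_\varepsilon(r)\ \le\ CL^7R_m\ln^4\frac1\varepsilon ,
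$$

and

$$
\exp\Big(\frac{m^2}{2L}\Big)\le R_m\le2^{m^2/(L-1)}. \tag{16}
$$

**Proof:** We have $\ln R_m=\sum_{i=1}^m\operatorname{artanh}\frac{2i-1}{2L-1}$. Since $\operatorname{artanh}(x)/x$ increases and $\sum_{i\le m}(2i-1)=m^2$, the ratio $(\ln R_m)/m^2$ increases with $m$. The extreme cases $R_1^2=L/(L-1)$ and $R_{L-1}^2=\binom{2L-2}{L-1}\le4^{L-1}$ give (16).

*Step 1: polynomials adapted to the thresholds.* We use the classical diagonalization of Bernstein–Durrmeyer operators [12] and include the short argument. For a polynomial $f$ and $0<y<L$, let $\mathcal Bf(y)=\mathbb E f(\xi)$, where $\xi$ has the $\mathrm{Beta}(y,L-y)$ law. The formula

$$
\mathcal B(\xi^k)(y)=\frac{y(y+1)\cdots(y+k-1)}{L(L+1)\cdots(L+k-1)}
$$

shows that $\mathcal B$ preserves degree and that $\mathcal Bf(0)=f(0)$.

Let $\lambda$ be the $\mathrm{Beta}(\frac12,\frac12)$ law. For $0\le l<L$ put $y_l=l+\frac12$, $l'=L-1-l$, and

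$$
B_l(\xi)=\binom{L-1}{l}\xi^l(1-\xi)^{l'},\qquad w_l=\int B_l\,d\lambda=4^{1-L}\binom{2l}{l}\binom{2l'}{l'}.
$$

The weights sum to one. Since $\binom{2l}l\ge4^l/\sqrt{4l+1}$, they satisfy $w_l\ge1/(2L)$.

The $\mathrm{Beta}(y_l,L-y_l)$ law is $B_l\,d\lambda/w_l$. Hence the adjoint of $\mathcal B$, for the inner products given by $\lambda$ and $w$, is $\mathcal B^*g=\sum_lg(y_l)B_l$. This operator preserves each degree $k<L$ and multiplies the leading coefficient by $(L-1)\cdots(L-k)$.

Thus $\mathcal B^*\mathcal B$ is symmetric and triangular. Its eigenfunctions are the orthogonal polynomials $T_k(1-2\xi)$ of $\lambda$, with eigenvalues $R_k^{-2}$. The polynomials $P_k=\mathcal B[T_k(1-2\xi)]$ are therefore orthogonal for the weights $w_l$, with $P_0=1$ and

$$
\sum_lw_lP_k(y_l)^2=\frac1{2R_k^2}\quad(1\le k<L),\qquad\max_{[0,L]}|P_k|=P_k(0)=1. \tag{17}
$$

*Step 2: the lower bound.* Take $v=\frac38P_m(r)$, so that $\|v\|=\frac38$. By (17), at every crossing

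$$
|v|\le\sigma_0:=\frac{3\sqrt L}{8R_m}.
$$

Differentiating the Beta density shows that $P_m'(y)$ is the covariance of $T_m(1-2\xi)$ and $\ln\frac\xi{1-\xi}$. The latter has variance $\psi'(y)+\psi'(L-y)$, where $\psi'$ is the trigamma function. For $\frac12\le y\le L-\frac12$, convexity and monotonicity of $\psi'$ give

$$
|P_m'(y)|^2\le\psi'(\tfrac12)+\psi'(\tfrac32)=\pi^2-4.
$$

So $|v|\le\sigma_0+0.91\,d$ whenever $r$ lies in this range.

By orthogonality, all zeros of $P_m$ lie in $(\frac12,L-\frac12)$. Hence $P_m$ is positive and convex on $[0,\frac12]$, which gives $|v|\le\sigma_0+\frac34d$ there. The other end is symmetric. For all $t$, then,

$$
|v|\le\sigma_0+0.91\,d\le\max\{d,12\sigma_0\}. \tag{18}
$$

Theorem 1 with $\sigma=12\sigma_0$ gives the lower bound.

*Step 3: the upper bound.* Suppose a polynomial $p$ of degree at most $m$ satisfies $|p(y_l)|\le1$ for all $l$. Expanding it in the $P_k$ and using (17) gives $|p|\le\sqrt{2L}\,R_m$ on $[0,L]$.

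Every $v\in\mathcal T_m$ has the form $p_1(r)+p_2(r)\sin t$, with degrees at most $m$. The crossings come in pairs $\pm t$, at which $\sin^2t\ge1/L$ and $|\dot r|\ge\frac12$. If $|v|\le1$ at the crossings, then $|p_1(y_l)|\le1$ and $|p_2(y_l)|\le\sqrt L$. Thus $\kappa_{1/2}\le3LR_m$. Theorem 2 and $\ln R_m\le L$ finish the proof. □

At fixed accuracy, the best settling time for (15) is therefore polynomial in $L$ if and only if $m=O(\sqrt{L\ln L})$.

The example in [1] has $m=1$ and $L=2$, so $R_m=\sqrt2$ and there is no obstruction. In contrast, take a $100\ \mu$m scan, a $1\ \mu$m encoder and the 99 harmonics allowed by the rank condition. Every admissible loop then needs more than $10^{20}$ periods to settle within 250 nm after a certain distortion of size 375 nm.

**Remark 1.** In [1] all harmonic amplitudes are assumed nonzero. By (18), the lower bound persists, with 8160 in place of 4080, for every $r\in\mathcal T_m$ within $\sigma_0$ of (15). It therefore covers such references too.

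**Remark 2.** The delay is not caused by missing information. If $L\ge m+3$ and $\|v\|\le1$, the free output $r-v$ has at least $2m+1$ crossings per period. Their exact times and levels determine $v$ after one period.

**Remark 3.** Moderate gain squares the exponential factor. Let $H$ be admissible and strictly proper, put $K=\lim_{s\to\infty}sH(s)$, and assume $R_m\ge18\sqrt L$. Then, for (15),

$$
S_\varepsilon(H,r)+1\ge\frac{R_m^2}{57600\,KL^2}.
$$

To see this, follow the proof of Theorem 1 with $V=\frac38$ and $\sigma=12\sigma_0\le\frac14$. The set $\{d<\sigma\}$ has measure at most $8L\sigma$ per period. On it, $\tilde ez>0$ forces $|e|<\sigma$, hence $|\tilde e|\le1$ and $\tilde ez\le\sigma$. So $W^2\le16L\sigma^2(N+1)$. A shrinking rectangular pulse $f$ of unit area has $|f|_H^2\to K$, so (6) gives $V/5\le W\sqrt K$. Combining the two estimates proves the bound.

### B. Shaped Scans

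A general reference may have all its crossings in a short part of the period. To treat this case we use the sharp Remez inequality of Tikhonov and Yuditskii [13]: if $f\in\mathcal T_m$ satisfies $|f|\le1$ outside a subset of the circle of measure $s\in(0,2\pi)$, then

$$
\|f\|\le T_{2m}\big(\sec(s/4)\big). \tag{19}
$$

We pass from a finite set to a set of positive measure by the covering idea of Yomdin [14].

**Theorem 4.** Fix $0<\varepsilon\le\frac14$. Let $S_\varepsilon(m,L)$ be the supremum of $S_\varepsilon(r)$ over all $r\in\mathcal T_m$ whose range contains exactly $L$ thresholds. If $m\to\infty$ with $L\ge m^3$ and $\ln L=o(m)$, then

$$
\Big(\frac{(4-o(1))\,m}{\ln L}\Big)^{2m}\le S_\varepsilon(m,L)\le\Big(\frac{(4+o(1))\,m}{\ln(L/m^2)}\Big)^{2m}.
$$

If also $\ln L/\ln m\to\infty$, then $S_\varepsilon(m,L)=((4+o(1))m/\ln L)^{2m}$.

**Proof:** *Lower bound.* Choose $h\in(0,\pi/2)$ with $T_{2m}(\sec h)=8L$. Then $h=(1+o(1))(\ln L)/(2m)$. Define two members of $\mathcal T_m$ by

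$$
r(t)=\frac18T_{2m}\Big(\frac{\cos(t/2)}{\cos h}\Big),\qquad
v(t)=\frac38\,\frac{T_{2m}\big(\sin(t/2)/\sin h\big)}{T_{2m}(\csc h)}.
$$

The reference crosses exactly $L$ thresholds, each twice and transversally, so it satisfies the rank condition.

For $2h\le|t|\le\pi$ we have $|r|\le\frac18$, and so $|v|\le\frac38\le d$. For $|t|\le2h$ we have $|v|\le\sigma:=\frac38/T_{2m}(\csc h)$. Since $\|v\|=\frac38$, Theorem 1 gives

$$
S_\varepsilon(r)+1\ge\frac{T_{2m}(\csc h)}{340\,mL}\ge\frac{\cot^{2m}(h/2)}{680\,mL}.
$$

This is the stated bound, because $(mL)^{1/m}\to1$.

*Upper bound.* Take any $r\in\mathcal T_m$ meeting $L$ thresholds, and let $E=\{|\dot r|>m^2\}$ on the circle. Since $\|\dot r\|\ge(L-1)/\pi$, applying (19) to $\dot r/m^2$ gives

$$
|E|\ge(2-o(1))\frac{\ln(L/m^2)}m .
$$

The set $E$ consists of at most $2m$ arcs. Discard those of length at most $m^{-2}$, losing measure at most $2/m$. Every remaining point lies in a subarc of length $m^{-2}$ on which $r$ changes by more than one. It is therefore within $m^{-2}$ of $\mathcal Z_1$.

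Now let $v\in\mathcal T_m$ satisfy $|v|\le1$ on $\mathcal Z_1$ and $\|v\|>1$. The set $E'=\{|v|\le1\}$ has at most $2m$ components, since $v^2-1$ has at most $4m$ zeros counted with multiplicity. Its $m^{-2}$-neighborhood has measure at most $|E'|+4/m$ and contains the remaining part of $E$. As $\ln(L/m^2)\to\infty$,

$$
|E'|\ge|E|-\frac6m\ge(2-o(1))\frac{\ln(L/m^2)}m.
$$

By (19), $\|v\|\le(2\csc(|E'|/4))^{2m}$. Hence

$$
\kappa_1\le\Big(\frac{(4+o(1))m}{\ln(L/m^2)}\Big)^{2m},
$$

uniformly in $r$. The other factors in Theorem 2 are $\exp o(m)$, which finishes the proof. □

## IV. Conclusion

A crossing count guarantees that a positive real loop eventually beats the quantization bound, and the conditioning of the crossings governs how long this takes. For the sinusoidal scans considered, polynomial settling time permits only $O(\sqrt{L\ln L})$ harmonics, and shaped scans can be much slower. No choice of order or gain removes these limits.

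The matching loop is a benchmark for the noise-free model. It depends on the target accuracy, and its order and gain grow polynomially with the condition number. Whether a loop of much lower order can attain the same speed remains open.
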